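# Information Structure and Conditional Independence in Finite Game Forms: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalva and Ryall (2008) attach a directed graph, the influence opportunity diagram, to every finite game form in which the players move once each in a fixed order. Their main contribution is that every distribution of play factors according to this diagram and that no arrow can be removed. I give a short, self-contained proof at full strength. They also state that two forms are independence equivalent if and only if their diagrams have the same edges and v-structures. I prove the "if" half in full by regrouping a product, without d-separation, edge reversals or the Verma–Pearl theorem. The "only if" half is false, as a four-player example shows. Equivalence does force the same edges, and it forces the same v-structures under additional hypotheses, for example when one of the forms has semi-perfect information.

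KEYWORDS: extensive form, information structure, Bayesian network, Markov equivalence, context-specific independence

## 1 Introduction

An observer who records only the actions taken in a game can still learn something about who saw what. A player cannot respond to a move she does not observe, and this restricts the joint distribution of actions whatever the payoffs may be.

Penalva and Ryall (2008), hereafter PR, describe these restrictions with the *influence opportunity diagram* (IOD). They work with finite action sets, one move per player and a fixed order of moves, and I keep these assumptions throughout. Their theory has two central statements.

- **Factorization** (PR Proposition 1 and the minimality claim that follows it). Every distribution of play factors according to the IOD, and for some strategy profile no arrow can be deleted. PR's abstract singles out this identification of independencies as the main contribution.
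- **Comparison** (PR Proposition 5). Two forms are independence equivalent if and only if their IODs have the same undirected edges and the same v-structures, that is, converging arrows from nonadjacent players.

PR obtain the factorization through four lemmas about sets of terminal nodes. For the comparison they import the Verma–Pearl equivalence theorem and Meek's theorem on faithful distributions.

This paper proves the factorization statement and the "if" half of the comparison from two elementary observations. The first is that actions can be summed out in reverse order. The second is that a recursive factorization can be regrouped into one factor for each set in a certain family, and the edges and v-structures determine that family. No outside theorem is used.

The "only if" half cannot be proved at its stated strength, because it is false. I give two forms that generate exactly the same distributions although only one IOD has a v-structure. I then prove a corrected converse. It recovers PR's statement when one form has semi-perfect information, and also when the perfect-map distributions assumed in PR's proof exist.

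Section 2 reviews related work and Section 3 gives two examples. Sections 4 and 5 contain the definitions. Section 6 treats factorization and Section 7 treats comparison. Sections 8 and 9 discuss the results and conclude. Proofs not given in the text are in the Appendix.

## 2 Related literature

The graph-theoretic result behind PR Proposition 5 is due to Verma and Pearl (1990) and Frydenberg (1990). It says that two directed acyclic graphs (DAGs) define the same model exactly when they share edges and v-structures. The simplest earlier route to sufficiency that I know uses the covered edge reversals of Chickering (1995), which remain a standard tool (see, for example, Lauritzen and Zwiernik 2026). One finds a reversible edge by a double extremal choice, checks that its reversal preserves acyclicity and v-structures, applies Bayes' rule, and repeats.

The closest antecedent of my argument is the *characteristic imset* of Hemmecke, Lindner and Studený (2010). The sets called clusters below are those of their Theorem 3.2, together with the singletons. My identity (4) is a multiplicative version of their Möbius transformation. Their Corollary 3.8 deduces from the Verma–Pearl theorem that these sets are determined by those of sizes two and three, and their Lemma 3.9 gives a recursion for the larger ones. I reverse the logic: a direct argument shows that the clusters agree, and equivalence follows. Hu and Evans (2020) and Andrews et al. (2022) use related families of sets for graphs with hidden variables. The summation in Lemma 1 is standard (Lauritzen 1996).

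The counterexample rests on *context-specific independence* (Boutilier et al. 1996; Geiger and Heckerman 1996). That literature already recognizes that models must be compared context by context. For labeled DAGs, under regularity conditions, Pensar et al. (2013) show that equivalent models have the same undirected edges, and they compare models through the graphs active at each configuration. Duarte and Solus (2021) give a related criterion for a class of staged trees. I claim no novelty for these ideas. Here they are applied to PR's equivalence relation and to arbitrary information partitions.

## 3 Examples and intuition

### 3.1 Regrouping a factorization

Fix a distribution $\mu$ of three actions and a profile $a$ of positive probability. Put $w_k=\mu(a_k)$ and $w_{kl}=\mu(a_k,a_l)/(w_kw_l)$. The diagrams $1\to2\to3$ and $1\leftarrow2\to3$ give the products

$$
\begin{aligned}
\mu(a_1)\,\mu(a_2\mid a_1)\,\mu(a_3\mid a_2)&=w_1\,(w_2w_{12})\,(w_3w_{23}),\\
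\mu(a_2)\,\mu(a_1\mid a_2)\,\mu(a_3\mid a_2)&=w_2\,(w_1w_{12})\,(w_3w_{23}).
\end{aligned}
$$

The same five numbers appear in both lines. The arrows only decide where the brackets go. Lemma 2 is this calculation for a general diagram.

### 3.2 Two arrows that never act together

Four players each choose $0$ or $1$. In $\Gamma$ they move in the order $1,2,3,4$, and in $\Gamma'$ in the order $1,2,4,3$. In both forms, players 2, 3 and 4 observe $a_1$. The only further observations are these.

| | if $a_1=0$ | if $a_1=1$ |
|---|---|---|
| $\Gamma$ | 4 observes $a_2$ | 4 observes $a_3$ |
| $\Gamma'$ | 4 observes $a_2$ | 3 observes $a_4$ |

Since $a_1$ is public, behavior after $a_1=0$ and after $a_1=1$ can be chosen separately. Moreover, two players can produce any joint distribution when one observes the other, whichever moves first. Hence each form generates exactly the distributions in which

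- $a_3$ is independent of $(a_2,a_4)$ given $a_1=0$, and
- $a_2$ is independent of $(a_3,a_4)$ given $a_1=1$.

Both diagrams have arrows from player 1 to all other players. Their remaining arrows are

$$
\Gamma:\quad 2\to4\leftarrow3,\qquad\qquad \Gamma':\quad 2\to4\to3 .
$$

The first diagram has a v-structure and the second has none. No data can reveal the difference, because player 4 never observes players 2 and 3 in the same play.

## 4 The framework

### 4.1 Game form

Let $N=\{1,\dots,n\}$ be the set of players. Player $k$ has a finite nonempty action set $A_k$, and $\mathbf A=\prod_kA_k$. As in PR, terminal nodes correspond bijectively to profiles $a\in\mathbf A$. Write $a_T$ for the coordinates of $a$ in $T\subseteq N$.

A *game form* $\Gamma$ consists of an order of moves and, for each $k$, a function $I_k$ on $\mathbf A$ that depends only on the actions of earlier movers. The value $I_k(a)$ is the information set at which $k$ moves in the play $a$. If $|A_k|=1$, I take $I_k$ to be constant. This changes neither the distributions of play nor PR's diagram, which has no arrows into such a player.

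When only one form is under discussion, the players are numbered in order of moves.

### 4.2 Strategies and empirical distributions

A behavior strategy $\theta_k$ assigns a distribution on $A_k$ to each information set of $k$. Nature, if present, is treated as a player, as in PR. A strategy profile induces the *empirical distribution*

$$
\mu(a)=\prod_{k\in N}\theta_k\bigl(a_k\mid I_k(a)\bigr). \tag{1}
$$

Marginal and conditional probabilities are written $\mu(a_T)$ and $\mu(a_k\mid a_T)$, with $\mu(a_\emptyset)=1$.

Let $\mathcal G$ be a DAG on $N$ with parent sets $P_k$. For any distribution $\mu$ on $\mathbf A$ and any $a$ with $\mu(a)>0$, put

$$
\Phi_{\mathcal G}(\mu,a)=\prod_{k\in N}\mu(a_k\mid a_{P_k}).
$$

The distribution $\mu$ *factors according to* $\mathcal G$ if $\mu(a)=\Phi_{\mathcal G}(\mu,a)$ whenever $\mu(a)>0$. This is PR's almost-everywhere convention. Full support is not assumed.

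## 5 Influence opportunity diagrams

The following is PR Definition 1, with a name for the profiles that witness an arrow.

**Definition 1.** The arrow $i\to k$ is *active at* $a$ if some change of $a_i$ alone changes $I_k(a)$. The *IOD* of $\Gamma$ consists of the arrows that are active at some profile.

Arrows run forward in time, so the IOD is a DAG. Both endpoints of an arrow have at least two actions.

Two profiles that agree on the parents $P_k$ of $k$ can be joined by changing one non-parent coordinate at a time. None of these changes alters $I_k$. Therefore

$$
I_k(a)\ \text{ depends only on }\ a_{P_k}. \tag{2}
$$

A form has *semi-perfect information* (PR Definition 4) if, for every arrow $i\to k$ and every $a$, each change of $a_i$ alone changes $I_k(a)$.

## 6 Empirical distributions and the IOD

The first lemma identifies the factors of an ordered product as conditional probabilities.

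**Lemma 1.** *For each $k$, let $P_k\subseteq\{1,\dots,k-1\}$, and let $q_k(\cdot\mid a_{P_k})$ be a distribution on $A_k$ for every $a_{P_k}$. Suppose that a distribution $\mu$ satisfies $\mu(a)=\prod_kq_k(a_k\mid a_{P_k})$ whenever $\mu(a)>0$. Then, at every such $a$,*

$$
\mu(a_k\mid a_1,\dots,a_{k-1})=q_k(a_k\mid a_{P_k})=\mu(a_k\mid a_{P_k}).
$$

PR's factorization theorem and its minimality both follow.

**Proposition 1.** *Let $\Gamma$ be any game form, with IOD $\mathcal G$.*

*(a) Every empirical distribution of $\Gamma$ factors according to $\mathcal G$. Given the actions of her parents, each player's action is independent of the other earlier actions.*

*(b) Some empirical distribution $\mu^*$ has the following property. If $\mu^*$ factors according to a DAG $\mathcal H$ whose arrows respect the order of moves, then $\mathcal H$ contains $\mathcal G$. In particular, no arrow of $\mathcal G$ can be deleted.*

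**Proof.** (a) By (2), Lemma 1 applies to the product (1).

(b) Let each player use distinct full-support distributions at distinct information sets. The resulting $\mu^*$ has full support. By Lemma 1, the distribution of $k$'s action given the earlier actions is $\theta_k(\cdot\mid I_k(a))$, and this distribution determines $I_k(a)$. If $\mu^*$ factors according to $\mathcal H$, Lemma 1 shows that it depends only on the actions of the $\mathcal H$-parents of $k$. The same is then true of $I_k$, so every arrow of $\mathcal G$ into $k$ lies in $\mathcal H$. ∎

## 7 Comparison of game form hypotheses

### 7.1 Empirical relationships between game forms

Throughout this section, $\Gamma$ and $\Gamma'$ are *outcome equivalent*: after a fixed matching of players, they have the same $N$ and $\mathbf A$. Their orders of moves may differ. Their IODs are $\mathcal G$ and $\mathcal F$.

**Definition 2** (PR Definition 3). The forms are *independence equivalent*, written $\Gamma\doteqdot\Gamma'$, if every empirical distribution of $\Gamma$ factors according to $\mathcal F$ and every empirical distribution of $\Gamma'$ factors according to $\mathcal G$.

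The *skeleton* of a DAG is its set of edges with directions ignored. A triple $(i,k,j)$ of distinct players is *unshielded* if $k$ is adjacent to both $i$ and $j$, while $i$ and $j$ are not adjacent. It is a *v-structure* if, in addition, $i\to k\leftarrow j$. PR Proposition 5 asserts that $\Gamma\doteqdot\Gamma'$ holds exactly when

$$
\mathcal G\text{ and }\mathcal F\text{ have the same skeleton and the same v-structures.} \tag{3}
$$

### 7.2 Sufficiency of the graphical condition

Under (3), the two products agree for every distribution, whether or not it factors.

**Lemma 2.** *If two DAGs $\mathcal G$ and $\mathcal F$ on $N$ satisfy (3), then $\Phi_{\mathcal G}(\mu,a)=\Phi_{\mathcal F}(\mu,a)$ for every distribution $\mu$ on $\mathbf A$ and every $a$ with $\mu(a)>0$.*

**Proposition 2.** *If (3) holds, then $\Gamma\doteqdot\Gamma'$.*

**Proof.** Combine Proposition 1(a) with Lemma 2. ∎

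### 7.3 The converse

The opposite implication fails.

**Proposition 3.** *There are two four-player forms with binary actions that have the same empirical distributions and are independence equivalent, but violate (3).*

**Proof.** The forms of Section 3.2 have the same empirical distributions. By Proposition 1(a), each of these factors according to both diagrams. One diagram has a v-structure and the other has none, so (3) fails under every matching of players. ∎

The example suggests the repair. Call an unshielded triple *live* in a form if its two arrows are active at a common profile.

**Proposition 4.** *Suppose that $\Gamma\doteqdot\Gamma'$.*

*(a) The two IODs have the same skeleton.*

*(b) An unshielded triple that is live in at least one of the forms is a v-structure in both IODs or in neither.*

To state the cases in which PR's criterion survives, recall that a DAG is a *perfect map* of $\mu$ if its d-separations are exactly the conditional independencies of $\mu$. This notion is needed only in case (ii) below.

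**Corollary 1.** *We have $\Gamma\doteqdot\Gamma'$ if and only if (3) holds, provided that any one of the following is true:*

*(i) one of the forms has semi-perfect information;*

*(ii) one of the forms has an empirical distribution of which its IOD is a perfect map;*

*(iii) one of the skeletons has no cycle of length three or four, or $n\le3$.*

Case (i) covers PR's uses of the criterion for the signalling and Gatekeeper forms. Case (iii) shows that a counterexample needs at least four players.

For unrestricted forms, (3) characterizes equivalence of the diagrams themselves.

**Corollary 2.** *For arbitrary outcome equivalent forms, (3) holds if and only if the same distributions on $\mathbf A$ factor according to $\mathcal G$ and according to $\mathcal F$. However, no condition on $\mathbf A$, $\mathcal G$ and $\mathcal F$ alone characterizes $\Gamma\doteqdot\Gamma'$ for all forms.*

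## 8 Discussion

The gap in PR's argument lies in the term "maximally revealing," which is used in two senses. In their Section 6 it describes a distribution for which no arrow can be deleted. Proposition 1(b) shows that such a distribution always exists. In their footnote 11 and Appendix B.8 it describes a distribution of which the IOD is a perfect map.

Play need not generate a distribution of the second kind. In the form $\Gamma$ of Section 3.2, $a_2$ and $a_3$ are always independent given $(a_1,a_4)$, although the path $2\to4\leftarrow3$ is not blocked by $\{1,4\}$. Meek (1995) does supply a faithful distribution for the diagram. But its conditional probabilities need not be constant on information sets, so they need not define strategies.

The positive results are shorter for two reasons. Statement (2) treats all non-parents at once, before any probability is computed, so pairwise independence lemmas are unnecessary. Lemma 2 compares the two diagrams directly, so there are no paths to analyze and no intermediate graphs to construct.

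I do not give an exact combinatorial test of independence equivalence for unrestricted forms. By Corollary 2, such a test would have to use more of the information partitions than the IOD records.

## 9 Conclusions

PR's factorization theorem, its minimality and the sufficiency of their graphical criterion hold in full. They follow from summing out actions and regrouping a product. Necessity holds for edges, but for v-structures it requires an additional hypothesis. Before using a v-structure to distinguish two forms, an observer can check the sufficient condition of Proposition 4: in one of the forms, the two arrows of the triple are active in the same play.

## Appendix: Proofs

### A.1 Lemma 1

Summing $\prod_lq_l$ over $a_n,a_{n-1},\dots,a_{k+1}$, in that order, leaves $\prod_{l\le k}q_l$. In particular, the product has total mass one. It already has mass one on the support of $\mu$, so it equals $\mu$ everywhere. Thus

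$$
\mu(a_1,\dots,a_k)=\mu(a_1,\dots,a_{k-1})\,q_k(a_k\mid a_{P_k}).
$$

Summing over the $a_l$ with $l<k$ and $l\notin P_k$ gives

$$
\mu(a_k,a_{P_k})=\mu(a_{P_k})\,q_k(a_k\mid a_{P_k}).
$$

When $\mu(a)>0$, division gives both claims. ∎

### A.2 Lemma 2

Call $S\subseteq N$ a *cluster* of a DAG if some member of $S$, its *head*, receives an arrow from every other member. The head is unique, since two heads would form a directed cycle.

*The product depends only on the clusters.* Fix $\mu$ and $a$ with $\mu(a)>0$. All the marginals $\mu(a_T)$ are positive, so the equations

$$
\mu(a_T)=\prod_{S\subseteq T}w(S)\qquad(T\subseteq N)
$$

define positive numbers $w(T)$, in increasing order of $|T|$. These numbers do not depend on any graph. Dividing the equation for $P_k\cup\{k\}$ by the equation for $P_k$ gives

$$
\mu(a_k\mid a_{P_k})=\prod_{S:\ k\in S\subseteq P_k\cup\{k\}}w(S).
$$

The sets on the right are exactly the clusters with head $k$. Multiplying over $k$,

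$$
\Phi_{\mathcal G}(\mu,a)=\prod_{S\text{ a cluster of }\mathcal G}w(S), \tag{4}
$$

and likewise for $\mathcal F$.

*The clusters agree.* Let $S$ be a cluster of $\mathcal G$ with head $k$. By acyclicity, some $m\in S$ has no $\mathcal F$-child in $S$. Suppose another member $j$ of $S$ is not adjacent to $m$. Then neither $j$ nor $m$ equals $k$. So $j\to k\leftarrow m$ is a v-structure of $\mathcal G$, and hence of $\mathcal F$, contrary to the choice of $m$.

Every other member of $S$ is therefore adjacent to $m$, and so is an $\mathcal F$-parent of $m$. Thus $S$ is a cluster of $\mathcal F$. Symmetry and (4) finish the proof. ∎

### A.3 Proposition 4

Every empirical distribution $\mu$ of $\Gamma$ factors according to $\mathcal F$. In the distributions below, the players outside a set $T$ take fixed actions. Such a player contributes the factor $1$ to $\Phi_{\mathcal F}$ and can be dropped from every conditioning set. So only the arrows of $\mathcal F$ within $T$ matter.

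*A two-point test.* Suppose that profiles $b$ and $c$ differ exactly on $T$, and that $I_l(b)\ne I_l(c)$ for every $l\in T$ except the first mover in $T$. Let that first mover toss a fair coin between her actions in $b$ and $c$. Let every other $l\in T$ play $b_l$ at $I_l(b)$ and $c_l$ elsewhere. Let each $l\notin T$ always play $b_l$.

By (1), $\mu(b)=\mu(c)=1/2$. The factor of $l\in T$ in $\Phi_{\mathcal F}(\mu,b)$ is $1$ if $l$ has an $\mathcal F$-parent in $T$, and $1/2$ otherwise. Hence

$$
\text{exactly one member of }T\text{ has no }\mathcal F\text{-parent in }T. \tag{5}
$$

**Part (a).** Let $i\to k$ be active in $\Gamma$ at $b$. Obtain $c$ by changing $b_i$ so that $I_k$ changes, and by changing $b_k$ to any other action. Then (5), with $T=\{i,k\}$, shows that $i$ and $k$ are adjacent in $\mathcal F$. The reverse inclusion is symmetric.

**Part (b).** By symmetry, assume that both arrows of $(i,k,j)$ are active in $\Gamma$ at $a$. Put $T=\{i,k,j\}$ and fix all other actions as in $a$. Up to exchanging $i$ and $j$, there are three cases in $\mathcal G$.

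*Case $i\to k\to j$.* Take $b=a$. Choose $c_i$ so that changing $a_i$ alone to $c_i$ changes $I_k$. Choose $c_k$ so that changing $a_k$ alone to $c_k$ changes $I_j$. Choose any $c_j\ne a_j$. Each of $k$ and $j$ has just one parent in $T$, so by (2) the test applies. By (5), the triple is not a v-structure of $\mathcal F$.

*Case $i\leftarrow k\to j$.* With the outside actions fixed, $I_i$ and $I_j$ are nonconstant functions of $k$'s action alone. Some pair of actions is separated by both functions. Indeed, take $x,y$ separated by $I_i$. If $I_j$ agrees on them, take $z$ at which $I_j$ has another value; then $I_i$ separates $z$ from $x$ or from $y$.

Use such a pair as $b_k,c_k$, and choose any $b_i\ne c_i$ and $b_j\ne c_j$. Again (5) shows that the triple is not a v-structure of $\mathcal F$.

*Case $i\to k\leftarrow j$.* Choose $a_i'$ and $a_j'$, each of which alone changes $I_k(a)$, and choose $a_k'\ne a_k$. Let $i$ and $j$ toss independent fair coins between their primed and unprimed actions. Let $k$ play $a_k$ at $I_k(a)$ and $a_k'$ elsewhere.

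Given $a_k'$, the pairs $(a_i',a_j)$ and $(a_i,a_j')$ have positive probability, while $(a_i,a_j)$ has none. So the profile $b$ with $(b_i,b_j,b_k)=(a_i',a_j,a_k')$ satisfies

$$
\mu(b)=\mu(b_j,b_k)>0\qquad\text{and}\qquad\mu(b_i\mid b_k)<1 .
$$

If the triple were not a v-structure of $\mathcal F$, each of its three possible orientations would give

$$
\Phi_{\mathcal F}(\mu,b)=\mu(b_i\mid b_k)\,\mu(b_j,b_k)<\mu(b),
$$

a contradiction. ∎

### A.4 Corollary 1

Sufficiency is Proposition 2. Conversely, let $\Gamma\doteqdot\Gamma'$. The skeletons agree by Proposition 4(a). Suppose that some unshielded triple $(i,k,j)$ is a v-structure in exactly one diagram.

(i) In a semi-perfect form, every arrow is active at every profile. The triple is therefore live, contradicting Proposition 4(b).

(ii) Say $\mathcal G$ is a perfect map of an empirical distribution $\mu$ of $\Gamma$. Name the ends of the triple so that $i$ moves before $j$ in $\Gamma'$, and let $C$ be the set of $\mathcal F$-parents of $j$. Since $\mu$ factors according to $\mathcal F$, Lemma 1 shows that $a_i$ and $a_j$ are independent given $a_C$.

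The orientation $j\to k\to i$ is impossible in $\mathcal F$. Hence $k\in C$ exactly when the triple is not a v-structure of $\mathcal F$, that is, exactly when it is a v-structure of $\mathcal G$.

By the definition of d-separation, a two-edge path is unblocked if its middle node is head-to-head and lies in $C$, or is not head-to-head and lies outside $C$. So $C$ does not d-separate $i$ from $j$ in $\mathcal G$. This contradicts the perfect-map property.

(iii) Work in the form in which the triple is not a v-structure. Its two arrows point to different players, each of whom has just one parent in the triple. These two players have no common parent outside the triple, since that would require a fourth player and create a cycle of length three or four in the skeleton.

By (2), whether $u\to v$ is active at $a$ depends only on $a_{P_v\setminus\{u\}}$. The activity conditions for the two arrows thus involve disjoint sets of coordinates, and one profile satisfies both. The triple is live, contradicting Proposition 4(b). ∎

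### A.5 Corollary 2

If (3) holds, Lemma 2 shows that the same distributions factor according to both diagrams.

For the converse, modify each form by letting every player observe exactly her parents' actions, so that $I_k(a)=a_{P_k}$. The modified forms are semi-perfect and still have IODs $\mathcal G$ and $\mathcal F$. If the same distributions factor according to both diagrams, the modified forms are independence equivalent by Proposition 1(a). Corollary 1(i) then gives (3).

Finally, apply this modification to the forms of Section 3.2. The original pair is independence equivalent. The modified pair is not, by Corollary 1(i). Yet the two pairs have the same action sets and the same diagrams. ∎
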